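\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\R{{\tilde R}}
\def\E{\mathbb{E}}
\def\C{\mathcal{C}}
\def\bS{{\mathbf S}}
\def\bO{{\mathbf O}}
\def\bU{{\mathbf U}}
\def\bV{{\mathbf V}}
\def\bX{{\mathbf X}}
\def\bY{{\mathbf Y}}
\def\bZ{{\mathbf Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Secrecy over Multiple Access Channels with Generalized Feedback
from One Entropy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the partial
decode-and-forward secrecy rate region of Tang, Liu, Spasojevi\'{c} and
Poor for the two-user discrete memoryless multiple access channel with
generalized feedback. As in their work, the encoders use private
randomness, and secrecy means that the leakage per channel use vanishes.
The code is theirs. Its analysis is reduced to the chain rule and one
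bound on a conditional entropy, which serves both users, the receiver
and the eavesdropper. No typical sets, no block-by-block decoder at the
receiver and no decoder at the eavesdropper are needed. The argument also
covers the real Gaussian channel with average power constraints.
\end{abstract}

\section{Introduction}

Two wireless users who overhear each other can coordinate their
transmissions, but an eavesdropper overhears them too. The
\textit{multiple access channel with generalized feedback and
confidential messages} (MAC-GF-CM) of Tang, Liu, Spasojevi\'{c} and Poor
\cite{Tang} models this situation, with secrecy measured by equivocation
as in the work of Wyner \cite{Wyner} and Csisz\'{a}r and K\"{o}rner
\cite{CK}. The main theorem of \cite{Tang} is an achievable region based
on partial decode-and-forward. Its code adds dummy messages to the block
Markov scheme of \cite{CL,WMS}, and it is decoded backward \cite{WM}.

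The proof outlined in \cite{Tang} rests on three analyses of typical set
decoders. Those for the users' forward decoders and the receiver's
backward decoder are referred to \cite{WMS}. The third, for a backward
decoder at an eavesdropper who is told the messages, is stated without
details and then converted to an entropy bound by Fano's inequality.
Later work on noiseless feedback also uses typicality and backward
decoding \cite{Dai}. Strong secrecy has been obtained for conferencing
encoders \cite{WB} and for cribbing encoders \cite{HBN}. We know of no
other proof of the theorem for generalized feedback.

In this work, we prove the whole theorem from first principles by
estimating entropies instead of analyzing decoders. This saves work in
three ways.
\begin{itemize}
\item One inequality (Lemma~\ref{lem}) replaces all three decoder
analyses. For the eavesdropper, the entropy that it bounds is already the
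quantity needed for secrecy. For the other terminals, that entropy bounds
the error probability of the maximum a posteriori (MAP) rule.
\item One line of the chain rule joins the blocks, for the receiver and
the eavesdropper together. It runs in the order of backward decoding, but
the receiver makes a single decision.
\item The rate constraints are used exactly as stated, including
equalities and zero rates. There is one sequence of codes, with no slack
parameters and no iterated limits.
\end{itemize}

The tools themselves are known, and the contribution is this route
through them. The bound of error probability by equivocation is due to
R\'{e}nyi \cite{Renyi}, and a coding theorem for equivocation appears in
\cite{FM}. Lemma~\ref{lem} averages the competing codewords by Jensen's
inequality, as in \cite{Hayashi,HK,YAG}, and uses a fractional power, as
in \cite{Gallager,Hayashi}. Chia and El Gamal \cite{Chia} bound the
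entropy of a dummy index directly, using typicality. The comparison with
genie-aided encoders is standard; see \cite[Lemma~6]{CH} for a recent use
in secrecy. No result from these papers is assumed.

Section~\ref{model} fixes the model, and Section~\ref{discrete} states
the theorem. Section~\ref{implis} recovers two special cases, and
Section~\ref{gauss} treats Gaussian channels. The proof of the theorem is
in the Appendix.

\section{System Model}\label{model}

The channel $p(y_1,y_2,y,z|x_1,x_2)$ is memoryless and, except in
Section~\ref{gauss}, has finite alphabets. User $t\in\{1,2\}$ sends $X_t$
and observes $Y_t$. The receiver observes $Y$, and the eavesdropper
observes $Z$. Logarithms are natural.

The messages $W_1$ and $W_2$ are independent and uniform on finite sets
$\mathcal{W}_1$ and $\mathcal{W}_2$, and $W=(W_1,W_2)$. The input
$X_{ti}$ is a function of $W_t$, the past observations $Y_t^{i-1}$, and
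private randomness that user $t$ retains during the transmission, as in
the scheme of \cite{Tang}. The users share no randomness. The receiver
estimates $W$ from $Y^n$ with average error probability $P_e$. The
eavesdropper knows the code.

We call $(R_1,R_2)$ achievable if there are codes, one for each length
$n$, with $\liminf n^{-1}\ln|\mathcal{W}_t|\ge R_t$ for $t=1,2$ and
\begin{equation}\label{ach}
P_e\to0,\qquad n^{-1}I(W;Z^n)\to0 .
\end{equation}
The secrecy capacity region is the closure of the set of achievable
pairs. Such codes meet the rate, error and equivocation requirements of
\cite{Tang} at $(\theta R_1,\theta R_2)$ for every $\theta\in(0,1)$.
Hence an achievable pair also lies in the secrecy capacity region as it
is defined there.

\section{Discrete Memoryless Channels}\label{discrete}

Let $J=\{10,20,12,21\}$. The labels $10$ and $20$ mark what each user
sends alone. The labels $12$ and $21$ mark what each user passes to its
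partner.

\begin{theorem}[Partial Decode-and-Forward \cite{Tang}]\label{TH1}
Fix a distribution
\[
p(u)p(v_1,x_1|u)p(v_2,x_2|u)p(y_1,y_2,y,z|x_1,x_2)
\]
on finite alphabets. Let the nonnegative rates $R_j,\R_j$, $j\in J$,
satisfy
\begin{equation}\label{main}
\begin{aligned}
R_{10}+\R_{10}&\le I(X_1;Y|X_2,V_1,U),\\
R_{20}+\R_{20}&\le I(X_2;Y|X_1,V_2,U),\\
R_{10}+R_{20}+\R_{10}+\R_{20}&\le I(X_1,X_2;Y|V_1,V_2,U),\\
R_{12}+\R_{12}&\le I(V_1;Y_2|X_2,U),\\
R_{21}+\R_{21}&\le I(V_2;Y_1|X_1,U),\\
\textstyle\sum_j R_j&\le I(X_1,X_2;Y)\\
&\qquad-I(X_1,X_2;Z),
\end{aligned}
\end{equation}
and
\begin{equation}\label{dummy}
\begin{aligned}
\R_{10}&\le I(X_1;Z|X_2,V_1,U),\\
\R_{20}&\le I(X_2;Z|X_1,V_2,U),\\
\R_{10}+\R_{20}&\le I(X_1,X_2;Z|V_1,V_2,U),\\
\textstyle\sum_j\R_j&=I(X_1,X_2;Z).
\end{aligned}
\end{equation}
Then $(R_1,R_2)=(R_{10}+R_{12},\,R_{20}+R_{21})$ is achievable. The
secrecy capacity region contains the closed convex hull of all such
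pairs, over all such distributions.
\end{theorem}

The $R_j$ are message rates and the $\R_j$ are dummy rates. The receiver
faces an unknown index with rates $R_j+\R_j$. An eavesdropper who is told
the messages faces the same problem with rates $\R_j$. The proof treats
these as one problem.

\textit{Remark 1}: The secrecy criterion is the normalized one of
\cite{Tang}. We do not claim that $I(W;Z^n)$ itself tends to zero.

The second region of \cite{Tang} is a special case.

\begin{theorem}[Full Decode-and-Forward \cite{Tang}]\label{TH2}
Fix $p(u)p(x_1|u)p(x_2|u)$ on finite alphabets, and put
$c_1=I(X_1;Y_2|X_2,U)$ and $c_2=I(X_2;Y_1|X_1,U)$. A nonnegative pair is
achievable if $R_1\le c_1$, $R_2\le c_2$ and
\[
R_1+R_2\le\min\{c_1+c_2,\,I(X_1,X_2;Y)\}-I(X_1,X_2;Z).
\]
\end{theorem}

To see this, take $V_t=X_t$ in Theorem~\ref{TH1} and set the rates
labeled $10$ and $20$ to zero. The gaps $c_1-R_1$ and $c_2-R_2$ are
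nonnegative and add up to at least $I(X_1,X_2;Z)$, so suitable $\R_{12}$
and $\R_{21}$ exist.

\section{Some Implications of the Results}\label{implis}

The following cases were noted in \cite{Tang}.

\subsection{Multiple Access Wiretap Channel}

For independent inputs, every nonnegative pair with
\begin{align*}
R_1&\le I(X_1;Y|X_2)-I(X_1;Z),\\
R_2&\le I(X_2;Y|X_1)-I(X_2;Z),\\
R_1+R_2&\le I(X_1,X_2;Y)-I(X_1,X_2;Z)
\end{align*}
is achievable without feedback (compare \cite{Tekin}). Take $U,V_1,V_2$
constant and the rates labeled $12$ and $21$ equal to zero. The upper
limit $\min\{I(X_1;Z|X_2),\,I(X_1;Y|X_2)-R_1\}$ on $\R_{10}$ and the
corresponding limit on $\R_{20}$ are nonnegative. By the chain rule and
independence they add up to at least $I(X_1,X_2;Z)$, so the dummy rates
can be chosen.

\subsection{Relay-Eavesdropper Channel}

With $U=X_2$ and $R_2=0$, Theorem~\ref{TH2} gives the rate
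\[
\min\{I(X_1;Y_2|X_2),\,I(X_1,X_2;Y)\}-I(X_1,X_2;Z)
\]
of \cite{Lai}, for any $p(x_1,x_2)$ that makes it nonnegative.

\section{Gaussian Channels}\label{gauss}

Consider the real channel
\begin{align*}
Y_1&=\sqrt{h_{21}}X_2+N_{21},\qquad Y_2=\sqrt{h_{12}}X_1+N_{12},\\
Y&=\sqrt{h_1}X_1+\sqrt{h_2}X_2+N_1,\\
Z&=\sqrt{g_1}X_1+\sqrt{g_2}X_2+N_2,
\end{align*}
with independent standard normal noises and the power constraints
$n^{-1}\sum_i\E X_{ti}^2\le P_t$.

\begin{theorem}[Partial Decode-and-Forward]\label{TH3}
For this channel, the conclusion of Theorem~\ref{TH1} holds under the
power constraints for all zero-mean jointly Gaussian
$(U,V_1,V_2,X_1,X_2)$ with $\E X_t^2=P_t$ for which $(V_1,X_1)$ and
$(V_2,X_2)$ are independent given $U$.
\end{theorem}

With the power allocation of \cite[Section~V]{Tang}, this is Theorem~3 of
that paper. The proof, given at the end of the Appendix, needs no
quantization.

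\appendix

Boldface letters denote words of length $k$, and
\[
\ell=k-k^{2/3}.
\]
Let $T$ be a function of a random letter $S$. We call a random word
$\bS'$ a \textit{$T$-copy} of $\bS$ if, given $\bS$, its letters are
independent and $S'_i$ has the law $p(s\,|\,T=T(S_i))$.

\begin{lemma}\label{lem}
Fix $p(s,o)$ on finite alphabets and functions $T_1,\dots,T_d$ of $S$,
and put $I_c=I(S;O|T_c)$. There are numbers $\delta_k$, depending only on
these data, with $k\delta_k\to0$ and the following property.

Let $M$ be uniform on a finite set and independent of a random codebook
$\C=(\bS(m))_m$, each word of which has i.i.d.\ letters with law $p(s)$.
Given $(M,\C)$, let $\bO$ have the law
$p(\mathbf{o}|\bS(M))=\prod_ip(o_i|S_i(M))$. Suppose that, for each $m$,
the indices $m'\ne m$ split into classes $c=1,\dots,d$, where class $c$
has \emph{fewer than} $e^{\ell I_c}$ members and their words are
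$T_c$-copies of $\bS(m)$. Then $H(M|\bO,\C)\le\delta_k$.
\end{lemma}

\noindent\textit{Proof:} By Bayes' rule,
\[
H(M|\bO,\C)=\E\ln\Bigl(1+\sum_{m'\ne M}
\frac{p(\bO|\bS(m'))}{p(\bO|\bS(M))}\Bigr).
\]
Condition on $M$, $\bS(M)$ and $\bO$. For $m'$ in class $c$, the
numerator has conditional mean $\prod_ip(O_i|T_c(S_i(M)))$. The ratio
therefore has conditional mean $e^{-L_c}$, where $L_c$ is a sum of $k$
i.i.d.\ copies of $\imath_c=\ln[p(O|S)/p(O|T_c)]$. A class with $I_c=0$
is empty, so the sums below run over the $c$ with $I_c>0$. For
$0<\lambda\le1$, Jensen's inequality gives
\begin{align*}
H(M|\bO,\C)&\le\E\ln\Bigl(1+\sum_ce^{\ell I_c-L_c}\Bigr)\\
&\le\frac1\lambda\sum_ce^{\lambda\ell I_c}
\bigl(\E e^{-\lambda\imath_c}\bigr)^k .
\end{align*}
The second step uses $(1+\sum a_c)^\lambda\le1+\sum a_c^\lambda$ and
$\ln(1+a)\le a$. Since $\imath_c$ is bounded and has mean $I_c$, there is
a constant $K$ with
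\begin{equation}\label{taylor}
\E e^{-\lambda\imath_c}\le1-\lambda I_c+K\lambda^2
\le e^{-\lambda I_c+K\lambda^2}.
\end{equation}
Taking $\lambda=k^{-1/2}$ proves the lemma with
$\delta_k=\sqrt{k}\sum_c\exp(K-k^{1/6}I_c)$.\hfill$\square$

\bigskip
\noindent\textit{Proof:} (\textbf{Theorem~\ref{TH1}})
Put $T=(U,V_1,V_2)$ and $I_Z=I(X_1,X_2;Z)$. Given $(U,X_2)$, the variable
$V_2$ is independent of $V_1$, $X_1$ and the outputs. It may therefore be
added to each conditioning in (\ref{main}) and (\ref{dummy}) that
contains $(U,X_2)$. The same holds with the users exchanged. Hence the
inequalities
\begin{equation}\label{four}
\begin{aligned}
r_{10}&\le I(X_1;O|T,X_2),\\
r_{20}&\le I(X_2;O|T,X_1),\\
r_{10}+r_{20}&\le I(X_1,X_2;O|T),\\
\textstyle\sum_jr_j&\le I(X_1,X_2;O)
\end{aligned}
\end{equation}
hold both for $O=Y$, $r_j=R_j+\R_j$ and for $O=Z$, $r_j=\R_j$.

\smallskip
\noindent\textbf{Code Construction}:\quad
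We use $k+1$ blocks $b=0,\dots,k$ of length $k$, so $n=k(k+1)$. For
$j\in J$ and $1\le b\le k$, the index $M_{j,b}$ consists of a message
part with $\lfloor e^{\ell R_j}\rfloor$ values and a dummy part with
$\lfloor e^{\ell\R_j}\rfloor$ values. All parts are independent and
uniform. User 1 holds the indices labeled $10$ and $12$, and user 2 holds
the others. The message $W_t$ consists of the message parts held by user
$t$, so $n^{-1}\ln|\mathcal{W}_t|\to R_t$. Write
\[
G_b=(M_{j,b})_{j\in J},\qquad A_b=(M_{12,b},M_{21,b}),
\]
and $G=(G_1,\dots,G_k)$. Let $G_0$ and $G_{k+1}$ be fixed known values.

One codebook $\C$, independent of $G$, serves all blocks. For each value
$a$ of $A_b$, draw $\bU(a)$ from $p(u)$. On it, draw $\bV_1(a,m_{12})$
from $p(v_1|u)$ for each $m_{12}$. On these, draw
$\bX_1(a,m_{12},m_{10})$ from $p(x_1|u,v_1)$ for each $m_{10}$. Draw
$\bV_2$ and $\bX_2$ in the same way. All draws are made letter by letter,
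and independently given the words on which they are drawn.

\smallskip
\noindent\textbf{Encoding}:\quad
We first study an \textit{ideal} system, in which a genie tells both
users $A_b$ before block $b$. In that block they send
\[
\bX_1(A_b,M_{12,b+1},M_{10,b}),\qquad \bX_2(A_b,M_{21,b+1},M_{20,b}).
\]
The outputs are $\bY_{1,b}$, $\bY_{2,b}$, $\bY_b$ and $\bZ_b$. Every
input pair has the law $p(x_1,x_2)$.

\smallskip
\noindent\textbf{Entropy Bounds}:\quad
We apply Lemma~\ref{lem} once for each terminal, and let $\delta_k$ be
the largest of the four bounds. Each application uses a part of $\C$.
Conditioning on all of $\C$ can only lower the entropy.

For user 2 and $0\le b<k$, fix $A_b$, $M_{21,b+1}$ and $M_{20,b}$. Take
$M=M_{12,b+1}$, $S=(U,V_1,V_2,X_2)$ and $O=Y_2$. The word $\bX_1$ is
drawn letter by letter on $(\bU,\bV_1)$, so it acts as part of a
memoryless channel from $S$ to $Y_2$. There is one class, consisting of
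$(U,V_2,X_2)$-copies. It has fewer than $e^{\ell(R_{12}+\R_{12})}$
members, and $R_{12}+\R_{12}\le I(S;Y_2|U,V_2,X_2)$ by (\ref{main}). Thus
\begin{equation}\label{user}
H(M_{12,b+1}|\bY_{2,b},A_b,M_{21,b+1},M_{20,b},\C)\le\delta_k .
\end{equation}
The symmetric bound holds for user 1.

For the receiver and the eavesdropper, let $1\le b\le k$ and fix
$G_{b+1}$. For the eavesdropper, fix $W$ as well. In either case $M=G_b$
is uniform on a product of four sets of sizes at most $e^{\ell r_j}$,
with $r_j$ as in (\ref{four}). Take $S=(T,X_1,X_2)$, and sort the indices
$m'\ne m=(a,m_{10},m_{20})$ as follows.
\begin{center}
\begin{tabular}{l|l|l}
$m'$ differs from $m$ in & $T_c$ & class size is below\\ \hline
$m_{10}$ only & $(T,X_2)$ & $\exp(\ell r_{10})$\\
$m_{20}$ only & $(T,X_1)$ & $\exp(\ell r_{20})$\\
$m_{10}$ and $m_{20}$, not $a$ & $T$ & $\exp(\ell(r_{10}+r_{20}))$\\
$a$ & constant & $\exp(\ell\sum_jr_j)$
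\end{tabular}
\end{center}
The size bounds are strict because $m$ is excluded. The four numbers
$I_c$ are the right sides of (\ref{four}), so the lemma gives
\[
H(G_b|G_{b+1},\bY_b,\C)\le\delta_k,\quad
H(G_b|G_{b+1},W,\bZ_b,\C)\le\delta_k .
\]
Expand the entropy of $G$ by the chain rule in the order
$G_k,\dots,G_1$, and drop conditioning variables. This yields
\begin{equation}\label{chain}
H(G|Y^n,\C)\le k\delta_k,\qquad H(G|W,Z^n,\C)\le k\delta_k .
\end{equation}

\smallskip
\noindent\textbf{Decoding and Error Analysis}:\quad
Consider the MAP rules of the ideal system that correspond to
(\ref{user}), to its counterpart for user 1, and to the first bound in
(\ref{chain}). Let $F=1$ if any of these $2k+1$ rules errs in the ideal
system, and $F=0$ otherwise. Every distribution $\pi$ satisfies
$1-\max\pi\le-\ln\max\pi\le H(\pi)$. Hence the error probability of a MAP
rule is at most the corresponding conditional entropy, and
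\[
\Pr\{F=1\}\le3k\delta_k\to0 .
\]
The \textit{actual} system has no genie. It uses the same rules, extended
arbitrarily to arguments of probability zero. Each user forms $A_b$ from
its own index and its estimate of its partner's.

Write the channel outputs as a function of the inputs and i.i.d.\ noise,
and run both systems with the same $G$, $\C$ and noise. If $F=0$,
induction on $b$ shows that both users hold the true $A_b$ and that the
two systems have the same inputs and outputs. So the actual error
probability, averaged over $\C$, is at most $\Pr\{F=1\}$.

\smallskip
\noindent\textbf{Equivocation}:\quad
In the ideal system the inputs are functions of $(G,\C)$, so
\[
I(G;Z^n|\C)\le\sum_{i=1}^n\bigl[H(Z_i)-H(Z_i|X_{1i},X_{2i})\bigr]=nI_Z .
\]
Since $\sum_j\R_j=I_Z$ and $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the
dummy parts have entropy $H(G|W)\ge k(\ell I_Z-4\ln2)$. By
(\ref{chain}),
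\begin{align*}
I(W;Z^n|\C)&=I(G;Z^n|\C)-H(G|W)+H(G|W,Z^n,\C)\\
&\le(n-k\ell)I_Z+4k\ln2+k\delta_k=o(n),
\end{align*}
because $n-k\ell=k^{5/3}+k$. The eavesdropper's actual observation
$\hat Z^n$ equals $Z^n$ when $F=0$. Therefore
\begin{align*}
I(W;\hat Z^n|\C)&\le I(W;Z^n,F,\hat Z^n|\C)\\
&\le I(W;Z^n|\C)+\ln2\\
&\qquad+\Pr\{F=1\}\ln|\mathcal{W}_1\times\mathcal{W}_2|=o(n).
\end{align*}

The average over $\C$ of the actual error probability plus the actual
leakage per channel use thus tends to zero. For each $k$, fix a codebook
that does at least as well as the average. Other lengths $n$ are reached
by appending $O(k)$ fixed symbols, which reveal nothing. This proves
(\ref{ach}). When independent codes are concatenated, their leakages add
and their error probabilities at most add. This gives the convex hull,
and the secrecy capacity region is closed by definition.\hfill$\square$

\bigskip
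\noindent\textit{Proof:} (\textbf{Theorem~\ref{TH3}})
Use densities for the outputs, and differential entropies in the bound on
$I(G;Z^n|\C)$. The densities exist because the noises have unit variance.
Each $\imath_c$ is a polynomial of degree at most two in jointly Gaussian
variables. Its moment generating function is therefore finite near zero,
and (\ref{taylor}) holds for small $\lambda$. This suffices for large $k$.

Only the power constraints remain. In the actual system, let user $t$
send zeros in place of any word whose energy exceeds $(k+k^{2/3})P_t$.
Set $F=1$ also when the ideal system sends such a word. An ideal word has
i.i.d.\ $\mathcal{N}(0,P_t)$ letters, so the Chernoff bound shows that
this adds at most $2(k+1)\exp(-k^{1/3}/8)\to0$ to $\Pr\{F=1\}$. Finally,
append $\lceil(k+1)k^{2/3}\rceil=o(n)$ zeros. The power constraints now
hold for every codebook, and the limiting rates are
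unchanged.\hfill$\square$

\end{document}
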